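\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\Qin}{\mc Q_{\mathrm{in}}}
\newcommand{\Qout}{\mc Q_{\mathrm{out}}}
\newcommand{\E}{\mathbb{E}}

\title{Variable-Rate Relays with Constant Buffers Approach the Capacity of Line Networks with Insertions and Deletions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how the capacity of a line network scales with its length $L$ when the intermediate nodes have buffers of $B$ bits and the links may insert and delete symbols. For batched codes over discrete memoryless channels, upper bounds that vanish with $L$ are known, and it has been asked whether they hold for general codes. For links with synchronization errors, the answer depends on whether a node may adapt its transmission rate to what it receives. If the nodes have fixed rates, and the output length of a channel use is random and independent of the input, then every code has rate $O(B/\ln L)$. If the nodes are finite-state machines with variable-length output, then every rate below the capacity of one link is achievable with a buffer size that does not depend on $L$. Both results concern memoryless links with finite alphabets and bounded output length per symbol, and rate is measured per use of the busiest link. The nodes in the achievability result are deterministic and use neither a clock nor feedback. Their rules depend on their positions in the line.
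\end{abstract}

\section{Introduction}

A message that crosses many hops meets noise on each of them, while a relay with a small buffer sees only a short piece of it at a time. This paper asks how much buffer is needed to keep the rate from decaying with the number of hops, when the links also destroy synchronization.

We consider $L$ identical links in series. A link replaces each transmitted symbol by a random word of bounded length, possibly empty, and the receiver is not told where one word ends and the next begins. This is Dobrushin's channel with synchronization errors \cite{dobrushin,survey}. It includes the deletion channel and every discrete memoryless channel (DMC). Each intermediate node has a buffer of $B$ bits, which must also hold any counter that the node uses. The source and the destination are unconstrained.

For DMCs, Niesen, Fragouli and Tuninetti \cite{niesen} showed that a buffer of order $\ln L$ supports any rate below the capacity of one link. Yang and Wang \cite{yangwang} proved upper bounds for \emph{batched codes}, in which a node recodes batches of $M$ symbols separately into $N$ channel uses. When the zero-error capacity is zero, the rate decays exponentially in $L$ for $N=O(1)$, and it is $O(1/\ln L)$ for $M=O(1)$ and $N=\Theta(\ln L)$. The latter order is attained with a buffer of $O(\ln\ln L)$ bits, spent on a counter that keeps track of the batches \cite{wang}. Yang and Wang closed by asking whether their bound survives without the batched code constraint. For packet erasure links with perfect feedback, finite buffers were analyzed in \cite{vellambi}.

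All of these schemes rely on each node knowing where it is in the stream. We remove both this knowledge and the batched code constraint, and obtain two results (see Table~\ref{tab:1}).
\begin{itemize}
\item Suppose that each node sends a fixed number of symbols per received symbol, and that the output length of a channel use is random and independent of the input. Then every code has rate $O(B/\ln L)$, even if the nodes get their counters for free. Thus a constant rate needs $B=\Omega(\ln L)$ (Theorem~\ref{thm:converse}).
\item Suppose that a node may let the number of symbols it sends depend on what it receives. Then, for each rate below the capacity of one link, there is one infinite sequence of finite-state nodes with a common buffer size that achieves this rate for every $L$ (Theorem~\ref{thm:main}).
\end{itemize}
The second result is the main one. Its nodes are time-invariant, but different nodes follow different rules, taken from a finite set. We count channel uses and impose no real-time schedule on the links. The first result shows that some freedom of this kind is necessary.

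If the hop index is read as time, a line network is a noisy one-dimensional memory. Cirel'son \cite{cirelson} protected one bit in such a memory with a hard-wired hierarchy, and G\'acs \cite{gacs} constructed a homogeneous cellular automaton with constant space redundancy. Related hierarchies appear in \cite{ling,gidney}. From G\'acs we take the idea of addressed groups of cells that simulate larger and more reliable cells, the division of data into separately coded tracks, and the use of repeated computation. In those works the cells occupy a fixed lattice, and on DMCs they already point to schemes with constant buffers. To our knowledge, no such result was known under insertions and deletions. Here an error moves everything behind it, debris can multiply, and removing a long damaged stretch brings distant errors together. Our contribution is a noise model that allows these effects and reproduces itself from one level to the next, together with a repair procedure that works whatever surrounds the group being repaired.

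The converse uses a different effect. Random output lengths make parts of the stream contract by chance, at every scale. Curien, Hutchcroft and Nachmias \cite{causal} showed that the same effect makes horizontal distances sublinear in causal maps. We turn it into a cut-set bound that accounts for the buffers.

After introducing the model, we prove the converse (Sec.~\ref{sec:converse}). We then construct the repair scheme for an idealized packet network (Sec.~\ref{sec:cells}) and transfer it to general channels (Sec.~\ref{sec:general}).

\begin{table}[tb]
\centering
\caption{Rate scalability of line networks. The first two rows are for DMCs with zero-error capacity $0$. The third assumes a random, input-independent output length.}
\label{tab:1}
\begin{tabular}{lcc}
\toprule
recoding & buffer size & rate\\
\midrule
batched, $N=O(1)$ \cite{niesen,yangwang} & $O(1)$ & $e^{-\Theta(L)}$\\
batched, $M=O(1)$ \cite{yangwang,wang} & $O(\ln\ln L)$ & $\Theta(1/\ln L)$\\
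fixed rate (Theorem~\ref{thm:converse}) & $B$ & $O(B/\ln L)$\\
variable rate (Theorem~\ref{thm:main}) & $O(1)$ & any $R<C(Q)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Line Networks and Finite-State Recoding}

\subsection{General Description}

The nodes are $v_0,\ldots,v_L$, and link $\ell$ leads from $v_{\ell-1}$ to $v_\ell$. Every link is an independent copy of a channel $Q$ with finite alphabets $\Qin$ and $\Qout$. The channel replaces each input symbol $x$, independently of the others, by a word over $\Qout$ of length at most $A$ with distribution $Q(\cdot|x)$. The receiver sees only the concatenation of these words. Write $Q^{(n)}$ for the resulting channel on $n$ input symbols, and let
\begin{equation*}
 C(Q)=\lim_{n\to\infty}\frac1n\max_{P} I(P,Q^{(n)}).
\end{equation*}
The limit exists by subadditivity. Logarithms written $\log$ have base two.

\subsection{Recoding Formulations}

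An intermediate node $v_\ell$ has a finite state set $\mc B$, an initial state, and a recoding function
\begin{equation}\label{eq:re}
 \phi_\ell:\mc B\times(\Qout\cup\{\mathsf{end}\})\to\mc B\times\Qin^*.
\end{equation}
On each received symbol it updates its state and sends a word, possibly empty. The symbol $\mathsf{end}$ is applied once, after the last received symbol. The buffer size is $B=\log|\mc B|$. Note that $\phi_\ell$ has no time argument.

The node has \emph{fixed rate} $\rho_\ell>0$ if, after receiving any $i$ symbols, it has sent exactly $\lfloor\rho_\ell i\rfloor$ symbols. Symbol-by-symbol recoding, as in \cite{yangwang} with zero latency, has fixed rate $1$.

\subsection{Capacity Scalability}

Fix $\phi_1,\ldots,\phi_{L-1}$. A rate $R$ is \emph{achievable} if for all large $n$ there is a code with at least $2^{nR}$ messages, and with codewords of a common length at most $n$, such that the following holds. With probability tending to one, the destination decodes correctly and no link is used more than $n$ times.

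Let $C_L(B)$ be the supremum of the achievable rates over all recoding functions with buffer size at most $B$. The first link gives $C_L(B)\le C(Q)$. Let $C_L^{\mathrm{fix}}(B)$ be the same supremum over nodes with arbitrary fixed rates. Here we also allow $\phi_\ell$ to depend on the number of symbols received, with outputs of bounded length.

\section{Converse for Fixed-Rate Recoding}
\label{sec:converse}

In this section the length $\xi$ of the output word has a distribution that does not depend on the input, with mean $\mu$ and variance $\sigma^2>0$. We take $B\ge1$, $|\Qin|\ge2$ and $L\ge3$, and put $\gamma_0=\lceil\log|\Qin|\rceil$. The letters $c$ and $\bar c$ denote small and large positive constants depending only on $Q$.

As in \cite{yangwang}, we write the output of each channel use as a function of its input and an independent noise variable. The noise variable of use $i$ of link $\ell$ includes its output length $\xi_{\ell,i}$. Put $\Phi_\ell(i)=\lfloor\rho_\ell(\xi_{\ell,1}+\cdots+\xi_{\ell,i})\rfloor$. The \emph{image} of an interval $I=(i,i']$ of uses of link $\ell$ is the interval $(\Phi_\ell(i),\Phi_\ell(i')]$ on link $\ell+1$. It holds the symbols that $v_\ell$ sends while reading the output of $I$.

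Let $\lambda_1=1$, $\lambda_{\ell+1}=\mu\rho_\ell\lambda_\ell$ and $u_\ell=\max_j\lambda_j/\lambda_\ell$. If the codewords have length $n_1$, link $\ell$ is used $(1+o(1))n_1\lambda_\ell$ times with high probability. Hence $n_1u_1\le(1+o(1))n$, and link $\ell$ carries at most $(1+o(1))n/u_\ell$ symbols. If some $u_\ell$ exceeds $U=\ln L$, the rate is at most $\gamma_0/\ln L$. We therefore assume $1\le u_\ell\le U$ for all $\ell$.

The \emph{size} of an interval $I$ on link $\ell$ is $u_\ell|I|$. For $h\ge U$, the \emph{layer of thickness $h$} from link $\ell$ is the shortest sequence of hops $\ell,\ldots,\ell'-1$ with $u_\ell+\cdots+u_{\ell'-1}\ge h$. This sum, and hence the number of hops, is at most $2h$.

\begin{lemma}\label{lem:fluct}
Let an interval of size $x$ have an image of size $x'$ through a layer of thickness $h$. Then $|\E x'-x|\le3h$ and $\E(x'-x)^2\le\bar c\,h(x+h)$. If $x\ge6h$, then $\E|x'-a|\ge c\sqrt{hx}-3h$ for every real $a$.
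\end{lemma}
\begin{proof}
Let $y_j$ be the size of the image on link $j$. Then $y_{j+1}=y_j+\Delta_j+\theta_ju_{j+1}$ with $|\theta_j|<1$, where $\Delta_j$ is $u_j/\mu$ times a sum of $y_j/u_j$ independent copies of $\xi-\mu$. Given the past, $\Delta_j$ has mean zero, variance $\sigma^2u_jy_j/\mu^2$, and fourth moment at most $\bar c\,u_j^2y_j^2$. So $x'-x$ differs from $S=\sum_j\Delta_j$ by at most $3h$, and $|\E y_j-x|\le3h$. This gives the first two claims.

If $x\ge6h$, then $\E S^2\ge chx$ and $\E y_j^2\le\bar cx^2$. The inequalities of Burkholder and Minkowski give $\|S\|_4^2\le\bar c\sum_j\|\Delta_j\|_4^2\le\bar chx$. By H\"older's inequality, $\E|S|\ge(\E S^2)^{3/2}/(\E S^4)^{1/2}\ge c\sqrt{hx}$. Finally, $\E|S-a|\ge\E|S|/2$ because $\E S=0$.
\end{proof}

A \emph{description} of an interval over some consecutive hops is a bit string computed from the message, the noise and auxiliary randomness. Given the noise, the auxiliary randomness, and the states of the nodes of these hops at the left endpoints of the interval and its images, it must determine the symbols in the last image and the states at the right endpoints. Its length may depend only on the variables $\xi$ of these hops and on the auxiliary randomness. Four rules follow from \eqref{eq:re}.
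\begin{itemize}
\item The symbols of an interval of size $x$ form a description of length at most $\gamma_0x$.
\item Descriptions of adjacent intervals can be concatenated.
\item A description remains one when later hops are added.
\item A description of the image after $j$ hops, together with the $j$ states at the right endpoints, describes the original interval. This costs at most $2jB$ extra bits.
\end{itemize}

\begin{lemma}\label{lem:desc}
Let $h_k=5^kU$. For $k\ge1$ there are $x_k$ and $\gamma_k\le\bar cB/k$ such that every interval of size $x\ge x_k$ has a description of expected length at most $\gamma_kx$ over a layer of thickness $h_k$.
\end{lemma}
\begin{proof}
We induct on $k$, starting from $x_0=0$ and $\gamma_0$. Write $h=h_k$ and $x_{k+1}=K^2B^2h/\gamma_k^2$, where $K$ is large in terms of $Q$. As $\gamma_k$ will decrease, $x_{k+1}\ge5x_k$. By concatenation it suffices to treat sizes $x\in[x_{k+1},3x_{k+1}]$.

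A layer of thickness $5h$ contains three consecutive layers of thickness $h$. Let $x''$ be the size of the image after the first two, and let $a$ be a conditional median of $x''$ given the first. Breaking ties at random, choose an event $\mc A$ of conditional probability $1/2$ with $x''\le a$ on $\mc A$ and $x''\ge a$ off $\mc A$. Lemma~\ref{lem:fluct} and Chebyshev's inequality give $\Pr\{x''<x/2\}\le\bar ch/x$ and
\begin{equation*}
 \E[x''1_{\mc A}]=\tfrac12\big(\E x''-\E|x''-a|\big)\le\tfrac x2-c\sqrt{hx}+\bar ch.
\end{equation*}

Off $\mc A$, describe the interval over the first layer. The length of this description is independent of $\mc A$. On $\mc A$, record the states of the first two layers and describe the image over the third, listing its symbols if $x''<x_k$. The expected length is at most
\begin{align*}
 &\tfrac12\gamma_kx+\gamma_k\E[x''1_{\mc A}]+\bar cBh+\gamma_0x_k\Pr\{x''<x/2\}\\
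 &\qquad\le\gamma_kx-c\gamma_k\sqrt{hx}+\bar cBh.
\end{align*}
Since $\gamma_k\sqrt{hx}\ge KBh$, the last term is at most half of the one before it. Since $x\le3x_{k+1}$, we may take $\gamma_{k+1}=\gamma_k-c'\gamma_k^2/B$ for a constant $0<c'<1/\gamma_0$ depending only on $Q$. Then $1/\gamma_{k+1}\ge1/\gamma_k+c'/B$.
\end{proof}

\begin{theorem}\label{thm:converse}
Suppose that the output length of $Q$ has positive variance and a distribution independent of the input. Then there is a constant $c_Q$ such that, for $B\ge1$ and $L\ge2$,
\begin{equation*}
 C_L^{\mathrm{fix}}(B)\le c_QB/\ln L.
\end{equation*}
\end{theorem}
\begin{proof}
We may assume that $L$ is large. Take the largest $k$ with $h_k\le L-1$, so that $k=\Theta(\ln L)$, and apply Lemma~\ref{lem:desc} to the whole codeword. The initial states are known. Given the noise and the auxiliary randomness, the description determines the input of link $L$, except for a suffix caused by the symbols $\mathsf{end}$. The length of this suffix is bounded independently of $n$. The mutual information between the message and the destination is therefore at most $\gamma_kn_1u_1+o(n)$, and Fano's inequality completes the proof.
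\end{proof}

\section{Line Networks of Cell Channels}
\label{sec:cells}

We now treat an idealized network whose links carry strings of packets, called cells. Each hop applies one simple instruction to all cells and is then disturbed by rare local noise. We show that many hops of such a network simulate one hop of a better one.

\subsection{Cells and Instructions}

A \emph{cell} is either \emph{proper}, that is, an element $x\in\{0,1\}^b$, or the \emph{wild} symbol $?$. A string without wild cells is \emph{clean}. There are four kinds of \emph{instruction}.
\begin{itemize}
\item \emph{Gate:} set $x[\alpha]$ to a given Boolean function of two bits of $x$. The \emph{idle} instruction is a gate.
\item \emph{Shift:} set $x[\alpha]$ to bit $\beta$ of the left (or right) neighbor, or to $0$ if there is none.
\item \emph{Split:} replace each cell with $x[\alpha]=1$ by two copies, and reset $x[\alpha]$ to $0$ in the first copy.
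\item \emph{Delete:} remove each cell with $x[\alpha]=1$. Such a cell is called \emph{doomed}.
\end{itemize}

In a \emph{step}, an instruction is applied to the string and each cell $i$ receives an integer \emph{weight} $f_i\ge0$. A cell is \emph{hit} if it is wild or has positive weight. It is \emph{regular} if it is neither hit nor doomed. Regular cells obey the instruction, except that a shift from a hit neighbor may return any bit. A \emph{block} is a maximal interval of cells that are not regular. A block with $w$ wild cells, $d$ doomed cells and total weight $f$ is replaced by an arbitrary word with
\begin{equation}\label{eq:block}
\begin{aligned}
 \text{length}&\le w+f+\lfloor d/m^6\rfloor,\\
 \text{number of wild cells}&\le f+\lfloor w/m^2\rfloor+\lfloor d/m^6\rfloor,
\end{aligned}
\end{equation}
where $m$ is a parameter. We call $\lfloor d/m^6\rfloor$ the \emph{debris}. It accounts for the cells that noise spares when a very long stretch is deleted. A block is \emph{short} if it has fewer than $m^2$ cells. For a short block both integer parts vanish.

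An \emph{$(m,p)$-execution} is a random sequence of steps in which, for all integers $a_i\ge0$,
\begin{equation}\label{eq:noise}
 \Pr\{f_i\ge a_i\text{ for all }i\mid\text{past}\}\le p^{\sum_ia_i}.
\end{equation}
The \emph{load} of a step is the number of cells, plus the number of cells instructed to split, plus the total weight.

\begin{proposition}\label{prop:sim}
There is a constant $\kappa_*$ such that the following holds for all large $m$, all $m'\in[m,2m]$ and all $b\ge m$. Put $T=b2^{m^2}$. There are an integer $b'$ with $(m-\kappa_*\log m)b\le b'\le mb$, a relation ``$X$ represents $X'$'' between strings of $b$-bit and $b'$-bit cells, and for each instruction on $b'$-bit cells a program of $T$ instructions on $b$-bit cells, with these properties.
\begin{enumerate}
\item Let $p\le T^{-12}$. An $(m,p)$-execution $X_0,X_1,\ldots$ of a sequence of programs, where $X_0$ represents $X'_0$, determines an $(m',p^2)$-execution $X'_0,X'_1,\ldots$ of the corresponding instructions. If $X'_j$ is nonempty, then $X_{jT}$ represents it, and each of the next $T$ steps has load at most $m+\kappa_*$ times that of the simulated step.
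\item Every program begins with the idle instruction, and the program of a gate ends with a gate. If all weights in a program vanish, so do those of the simulated step. If moreover this step is a gate on a nonempty clean string, then all strings after the first step of the program are clean.
\item A clean string of $N$ cells has a clean representation of $mN$ cells. A clean string represents at most one clean string. A representation of a string with a proper cell contains a proper cell.
\end{enumerate}
\end{proposition}

The rest of this section proves the proposition. We call the $T$ steps of a program a \emph{period}.

To follow cells through a period, assign each unit of debris to a different doomed cell of its block. The \emph{noise} of a cell in a step is its weight, plus one if it is wild or is assigned debris. By \eqref{eq:block}, we can divide the word that replaces a block among its cells, in order, so that each has at most as many \emph{children} as its noise. Regular cells have their obvious children. This defines \emph{descendants}.

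We fix an absolute constant $t$ later, put $s=52t$, and choose constants
\begin{equation*}
 s\ll r_0\ll r\ll G_0\ll G_1\ll G_2\ll Z\ll D,
\end{equation*}
each large in terms of the earlier ones. Then we take $m$ large. The letter $c$ denotes absolute constants that do \emph{not} depend on $t$. The letter $\kappa$ denotes constants that depend on $t,\ldots,Z$ but not on $D$, and $D$ exceeds every $\kappa$ that we need. Constants in $O(\cdot)$ may also depend on $D$. A program will contain at most $\kappa$ splits and deletions, so that
\begin{equation}\label{eq:trivial}
 \text{$\ell$ cells have at most $\kappa(\ell+F)$ descendants,}
\end{equation}
where $F$ is the total weight on them and their descendants.

\subsection{Frames}

A cell has an \emph{address} field, whose valid values are $1,\ldots,m$, and $O(\log m)$ work bits. One work bit is called the \emph{mark}. Each remaining bit position is a \emph{track}. By the Gilbert--Varshamov bound, there is a binary code of length $m$, distance more than $2D$ and dimension $m-O(\log m)$. A $b'$-bit cell consists of one message of this code for each track, which gives the required $b'$.

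A \emph{spine} of a word is a subsequence of proper cells with strictly increasing valid addresses. A word is an \emph{$(e,g)$-frame} if some spine omits at most $e$ of its cells and at most $g$ addresses. The least such $e$ and $g$ are its \emph{excess} and \emph{deficit}. A $(0,0)$-frame is \emph{perfect}, and \emph{frame} alone means $(r,G_1)$-frame. A \emph{run} is an interval of cells with consecutive valid addresses. A \emph{center} is the middle cell of a run of $2r+1$ cells.

A word \emph{represents a proper cell} $x'$ if it is an $(r_0,G_0)$-frame with a spine in which the cell of address $a$ carries, on every track, bit $a$ of the corresponding codeword for $x'$. Any word of length at most $m/100$ represents a wild cell. Finally, $X$ represents $x'_1\cdots x'_N$ if
\begin{equation*}
 X=j_0u_1j_1\cdots u_Nj_N,
\end{equation*}
where $u_i$ represents $x'_i$ and each $j_i$ is a word of length at most $D$.

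A cell of address $a$ \emph{reads} a track as the following word $y\in\{0,1\}^m$, disregarding all marked cells. For $Z<j\le m-Z$, it takes $y_j$ from the first center of address $j$ whose offset from the reader is within $Z/2$ of $j-a$. If there is no such center, or $j$ is outside this range, then $y_j=0$.

\begin{lemma}\label{lem:frames}
\begin{enumerate}
\item If two frames share more than $2r$ cells, their corresponding endpoints are at most $r+G_1$ apart.
\item In an $(r,g)$-frame, the centers of the runs inside it have increasing addresses, and at most $2r(2r+g+1)$ cells are not such centers.
\item All spine cells and centers of an unmarked frame read the same word from a track, and this word depends only on the frame.
\end{enumerate}
\end{lemma}
\begin{proof}
In a frame, a spine cell of address $a$ has between $a-1-G_1$ and $a-1+r$ cells before it, and similarly after it. Two frames as in 1) have a common spine cell, which proves 1).

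If two centers are at most $2r$ apart, their runs overlap. Otherwise there is a spine cell among the first center and its $r$ successors, and a later one among the second center and its $r$ predecessors. In both cases the addresses increase. The frame is a union of at most $2r+g+1$ maximal runs or single cells, which proves 2).

The run of a center contains a spine cell, so centers obey the same position bound as spine cells. Hence the center of address $j$, which is unique if it exists, is within $r+G_1$ of offset $j-a$. As $Z\gg G_1$, the search stays more than $r$ cells inside the frame. This proves 3).
\end{proof}

If a spine carries a codeword on some track, the word read from that track differs from it in at most $\kappa\le D$ positions, and so decodes to it.

\subsection{The Program}

Our basic operation evaluates, at every cell, a Boolean function of $O(\log m)$ specified bits of each cell within distance $5m$. Positions beyond the ends of the string count as zero. An interval containing the cell \emph{forces} a value if the function has this value whatever lies outside the interval.

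In one \emph{evaluation}, the program goes through all partial assignments that imply the value $1$. It tests each one by fetching the relevant bits with shifts, and returns $1$ if some test succeeds. This takes $2^{O(m\log m)}$ instructions and a constant number of work bits. \emph{If an interval is not hit during the evaluation and forces a value, then this value is returned.} This holds even if the bits fetched from outside the interval are inconsistent.

A \emph{vote} consists of $5s$ evaluations, and its outcome is $1$ if more than half of them return $1$. The outcome of a \emph{strict} vote is $1$ if all of them do. Functions of a cell's own address and work bits are computed by gates.

The program begins with at least ten idle steps, which pad it to length $T$. Three stages follow.

\emph{Stage A} consists of $5s$ \emph{rounds}, each of three operations.
\begin{itemize}
\item \emph{Cut.} Vote on whether the cell is the center of a run contained in a frame. Delete the cells with outcome $0$.
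\item \emph{Grow}, repeated $G_2$ times. Take a strict vote on the following condition: the cell has address $a<m$, ends a run of $r+1$ cells, lies in an $(r,G_2)$-frame, and none of the next $r+1$ cells has address $a+1$. Split the cells with outcome $1$, and give the second copy address $a+1$.
\item \emph{Stretch.} Vote on whether the cell lies in an $(r,G_2)$-frame and has its address $a$ in $(Z,2Z]$ or $(m-2Z,m-Z]$. Delete all cells with address outside $(Z,m-Z]$. Split the cells with outcome $1$. The copies get the addresses $a'-1$ and $a'$, where $a'=2(a-Z)$ in the first range and $a'=2(a+Z)-m$ in the second.
\end{itemize}
Cut removes misplaced cells, and Grow fills the holes. Near the ends of a frame, hostile neighbors can block Grow. Stretch therefore discards the ends and rebuilds them from the interior. The conditions in this stage depend only on cells within distance $m+r$.

\emph{Stage B} clears the marks. Then, for each track, it repeats the following $5s$ times. A cell of address $a$ votes on bit $a$ of the codeword nearest to the word that it reads, and stores the outcome in the track.

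\emph{Stage C} performs the simulated instruction on the decoded cell $x'$. A vote first sets a work bit $e$. This is the new value of $x'[\alpha]$ for a gate, $x'[\alpha]$ for a split, and $1-x'[\alpha]$ for a deletion. For a shift, one vote stores $x'[\beta]$ in a work bit. A second vote sets $e$ to the majority of this bit over the offsets within $m/4$ of $m/2-a\pm m$, the sign giving the direction.

Next, $5s$ times, each cell reads the bits $e$ as if they were a track, votes on whether at least $m/2$ of the bits read are ones, and stores the outcome in $e$. The stage ends as follows.
\begin{itemize}
\item For a gate or shift, a vote rewrites the track holding $x'[\alpha]$ with the codeword in which this bit is replaced by $e$.
\item For a split, the cells with $e=1$ split, and the second copies are marked. Give the two copies of address $a$ the positions $\pi=2a-1$ and $2a$. For each track, a vote gives these cells bit $\pi$ of the concatenation of the two required codewords. Finally, they take the address $\pi$ or $\pi-m$.
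\item For a deletion, the \emph{first deletion} removes the cells with $e=0$ and address above $G_1$. In the next step, the \emph{last deletion} removes all cells with $e=0$.
\end{itemize}
There are $O(b)$ votes, so the program fits into $T$ steps.

\subsection{Self-Repair of a Frame}

The \emph{inner part} of a frame is obtained by removing $2r$ cells from each end.

\begin{lemma}\label{lem:heal}
Consider a frame at the start of a round. Suppose that it is not hit before the deletion step of Cut, and that the descendants of its inner part receive no weight during the round. Then, at the end of the round, these descendants consist of a perfect frame and at most $\kappa$ other cells.
\end{lemma}
\begin{proof}
The frame forces the vote of Cut throughout its inner part, where exactly the centers are kept. The blocks between them are short and vanish. By Lemma~\ref{lem:frames}, we obtain an interval $u$ with excess $0$ and deficit at most $G_2$. Grow preserves these properties, because a cell of $u$ does not split if its successor in $u$ has the next address.

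Since $Z\gg G_2$, some run of $r+1$ cells of $u$ has addresses at most $Z$. Consider the maximal run of $u$ containing it. As long as this run ends at an address below $m-Z$, more than $r+1$ cells of $u$ follow, so $u$ forces its last cell to split. After $G_2$ repetitions it covers $(Z,m-Z]$, and Stretch turns this part into a perfect frame. At most $\kappa$ cells are left over along the way, and \eqref{eq:trivial} bounds their descendants.
\end{proof}

We next follow an interval, called a \emph{body}, through the period. After each step it is replaced by the shortest interval containing the children of its regular cells. The proof below sometimes shortens it further. The cells dropped in these ways are \emph{shed}.

\begin{lemma}\label{lem:body}
Let a body start as either (i) a word representing a proper cell $x'$ at the beginning of the period, or (ii) a perfect frame at the end of a round. Suppose that its descendants receive total weight less than $s$ in the rest of the period. Then the following hold, whatever happens to the other cells.
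\begin{enumerate}
\item The body is a frame at the start of each round. Except as a result of a simulated split or deletion of its own cell, it has $m\pm\kappa$ cells, and the cells that it sheds have at most $\kappa$ descendants.
\item At the end of Stage B it represents a proper cell, which in case (i) is $x'$.
\item Stage C turns it into words representing the result of the instruction on this cell, where a shift returns some bit. After a simulated split it has at most $2(m+\kappa)$ cells, and its shed cells have at most $\kappa$ descendants.
\item In a simulated deletion, $e$ is constant on its spine from before the last vote on. If this value is $0$, the body has a regular cell in the first deletion, after which it has at most $\kappa$ descendants.
\end{enumerate}
\end{lemma}
\begin{proof}
Blocks inside the body are short. Hence any initial wild cells disappear in the first step, and afterwards the body suffers fewer than $2s$ hits in total. In each vote, more than half of the evaluations are therefore free of hits in the body. Hit cells and their descendants change the excess and the deficit by at most $cs$ in a round. We set them aside and examine the three operations, assuming that the body is a frame with deficit $g$.

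\emph{Cut.} The body forces the value $1$ at its centers. A cell is thus deleted only if it fails to be a center at one of the hit-free evaluations. By Lemma~\ref{lem:frames}, there are at most $csr(r+g)$ such cells. Deleting cells never increases the excess.

\emph{Grow.} We show that neither the excess nor the deficit increases. Fix a hit-free evaluation, and shorten the body at that time to the interval spanned by a longest spine. Let $z$ be a cell that will split, with address $a$. As the vote is strict, the body does not force the value $0$ at $z$. So the maximal run of the body ending at $z$ has at least $r+1$ cells or starts at the first cell of the body. In both cases it meets the spine.

Let $a-j$ be the address of the last spine cell in this run. At most $j$ later spine cells have addresses at most $a$. Exchanging them for the last $j$ cells of the run gives a longest spine through $z$. Its next cell, if there is one, is at most $r+1$ places after $z$, so its address exceeds $a+1$. The new cell therefore extends the spine. We treat the splitting cells from left to right. An insertion affects neither the run ending at a later splitting cell nor the cells after that one, and the first cell stays in the spine. So the argument applies to all of them.

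\emph{Stretch.} The body forces the vote. The map on addresses is monotone and takes $(Z,m-Z]$ onto $\{1,\ldots,m\}$, so the excess and the deficit at most double.

A round thus changes the excess from $e_1$ to at most $2e_1+cs$, and the deficit from $g$ to at most $csr(r+g)$. The first recursion does not involve $r$. Choose $r_0$ so that $5s$ rounds starting from excess $0$ stay below $r_0/4$, and then $r$ so that $5s$ rounds starting from $2r_0$ stay well below $r$. Choose $G_0$ and $G_1$ in the same way for the deficit. The body then remains a frame, as assumed.

In case (i), there is a round such that no weight falls on the descendants during it or in the step before it. By Lemma~\ref{lem:heal} this round produces a perfect frame, which we take as the new body. In both cases, Stage A ends with an $(r_0/4,G_0/4)$-frame. At most $\kappa$ cells of the body split in any step of this stage, and its length stays within $\kappa$ of $m$. With \eqref{eq:trivial}, this gives the bound on the shed cells.

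From now on fix a longest spine, and remove cells from it when they are hit. For each track, one of the votes of Stage B is free of hits. By Lemma~\ref{lem:frames}, all spine cells then read the same word, so they come to carry a codeword. The later votes preserve it. In case (i), all but $\kappa$ cells of the body are cells of the original spine with unchanged address and tracks. So the word read is within distance $D$ of the original codeword from the outset. This proves 2).

In the same way, a hit-free vote before the last one makes $e$ constant on the spine, and the later votes preserve its value. Except for a shift, this value is correct from the outset. The remaining votes are forced by the body. In a split, the first copies form an unmarked frame, and each second copy reads the same word as its twin. Doubling, together with the hits, leaves the excess and the deficit of each half at most $r_0$ and $G_0$. In a deletion, the spine has more than $2s$ and at most $G_1$ cells with address at most $G_1$. This proves the remaining claims.
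\end{proof}

\subsection{Gaps}

Let $X$ represent a nonempty string $X'$ at the start of the period. The \emph{region} of $x'_i$ consists of the descendants of $u_ij_i$, with $j_0$ added to the first region. Let $F_i$ be the total weight on this region during the period. A proper cell $x'_i$ is \emph{light} if $F_i<t$, and \emph{heavy} otherwise. Each light cell has a body as in Lemma~\ref{lem:body}.

The \emph{span} of two light cells extends from the start of the left body to the end of the right one. An end of the string may take the place of either cell. The \emph{noise of a span} is the total noise of its cells during the period, with three exceptions. We do not count wild cells during the first ten steps, the debris of the last deletion, or the debris of a block that reaches an outer end of one of the two bodies. The output of such a block lies outside the span. For consecutive light cells, the \emph{gap} is the interval strictly between their bodies.

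\begin{lemma}\label{lem:gap}
Let two consecutive light cells have $w'$ wild and $h$ heavy cells between them. Let their span have noise $W$, and put $q=\lfloor W/s\rfloor$. Until the deletions of Stage C, if any, the following hold.
\begin{enumerate}
\item The gap has at most $mw'/10+cm(h+q)+O(1)$ cells.
\item From the end of Stage A on, the gap consists of at most $\kappa$ cells at each end, some \emph{units}, and at most $cq$ \emph{pieces} of total length at most $cmq$. A unit consists of a body to which Lemma~\ref{lem:body} applies and at most $\kappa$ other cells.
\end{enumerate}
\end{lemma}
\begin{proof}
We first bound growth. Take $k$ intervals in the gap, of total length $\ell$ at some time. We claim that they never have more than
\begin{equation}\label{eq:growth}
 4\ell+cmq+\kappa(k+1)
\end{equation}
descendants. A cell that splits in Stage A is of one of four kinds.
\begin{itemize}
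\item It is within distance $\kappa$ of one of the two bodies. For all other cells, the neighborhood of radius $m+r$ lies in the span.
\item It descends from a cell hit during the current operation. There are at most $cW$ of these in total.
\item Its neighborhood was hit in at least $2s$ evaluations of the vote. A hit affects at most $cm$ cells in one evaluation. So there are at most $cmW/s$ such cells in total, and none if $W<s$. Their number is thus at most $cmq$.
\item It satisfied the condition of the vote at some evaluation. An $(r,G_2)$-frame contains at most $\kappa$ cells that do so at a given time. Those in an interval of length $\ell_1$ are covered by $c(\ell_1/m+1)$ such frames.
\end{itemize}
Each of the at most $\kappa$ splits of Stage A therefore multiplies the length by at most $1+\kappa/m$, apart from additive terms. Stage C at most doubles it. Since $W<s(q+1)$, we obtain \eqref{eq:growth}. Initially the gap has at most $mw'/50+2mh+D$ cells, and the two bodies shed at most $\kappa$ cells into it. This proves 1).

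Some round has noise at most $q$. At its start, choose a maximal family of frames in the span that includes the two bodies and in which any two members share at most $2r$ cells. The inner parts of the other members are disjoint and lie in the gap. Partition the gap into intervals that each contain one of them, using a single interval if there is none. Call a cell \emph{noisy} if it or a descendant has positive noise in this round. Call an interval \emph{spoiled} if it is within distance $m+r$ of a noisy cell. There are at most $q$ noisy cells, and hence at most $cq$ spoiled intervals.

Consider a cell of the gap that is farther than $\kappa$ from the two bodies and farther than $m+r$ from all noisy cells. It survives Cut only if it lies in a frame. By maximality and Lemma~\ref{lem:frames}, it is then within distance $\kappa$ of an inner part. So after Cut the spoiled intervals have total length at most $cmq$, and every other interval has at most $\kappa$ cells outside its inner part.

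By Lemma~\ref{lem:heal}, an unspoiled interval ends the round with a perfect frame and at most $\kappa$ other cells. If its descendants later receive total weight less than $s$, it is a unit. If it has no inner part and receives weight less than $s$, it joins the cells at the ends. At most $q$ unspoiled intervals remain. These and the spoiled intervals are the pieces, and \eqref{eq:growth} bounds their length.
\end{proof}

\subsection{The Simulated Step}

Cut every maximal interval of wild or doomed cells of $X'$ into consecutive \emph{groups} of $m^8$ cells, the last group possibly being shorter. Every other cell is a group by itself. Let $F(\gamma)$ be the total weight on the regions of a group $\gamma$. Give the first cell of $\gamma$ the weight
\begin{equation*}
 c_*\lfloor F(\gamma)/t\rfloor,
\end{equation*}
and its other cells the weight $0$. Here $c_*$ is an absolute integer chosen below, and $t=4c_*$. The regular cells of $X'$ are now exactly the light cells that are not doomed.

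\begin{lemma}\label{lem:weights}
If $p\le T^{-12}$, these weights satisfy \eqref{eq:noise} with $p^2$ in place of $p$.
\end{lemma}
\begin{proof}
Put $z=p^{-2/3}$. For a set of $v$ cells chosen before a step, \eqref{eq:noise} and the inequality $z^f\le\sum_{a\le f}z^a$ give
\begin{equation*}
 \E\big[z^{\sum f_i}\mid\text{past}\big]\le(1-zp)^{-v}\le(1+2zp)^v.
\end{equation*}
Fix $k$ groups. Let $F$ be the total weight on their regions, and let $V$ be the number of cells in these regions summed over the period. Applying the inequality step by step gives $\E[z^F(1+2zp)^{-V}]\le1$. By \eqref{eq:trivial}, $V\le T\kappa(2m^9k+F)\le T^2(k+F)$. Also $(1+2zp)^{T^2}\le2$. Hence $\E[(z/2)^F]\le2^k$.

If these groups have weights at least $a_1,\ldots,a_k\ge1$, with sum $a$, then $F\ge4a$. The probability of this is at most $2^k(2/z)^{4a}\le p^{2a}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sim}]
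Once $X'$ is empty we let it stay empty, so assume that it is not.

\emph{Regular cells.} By Lemma~\ref{lem:body}, their bodies represent the correct results, and only the bit returned by a shift needs checking. If the neighbor is light, the two bodies are $O(1)$ cells apart by \eqref{eq:trivial}. Their span has only short blocks, and so fewer than $4t$ hits after the first step. The offsets used in the second vote lie in the neighbor's body, so this vote is correct. If there is no neighbor, these offsets lie beyond the end of the string, and the same argument gives $0$.

\emph{Noise in a block.} Consider a block of $X'$ with $w'$ wild cells, $d'$ doomed cells and weight $f'=c_*\psi$. We allow it to be empty, to cover two adjacent regular cells. It has $h\le\psi$ heavy cells and at most $2\psi+1+(w'+d')/m^8$ groups. So the total weight $F$ on its regions and on those of the two flanking cells satisfies
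\begin{equation*}
 F\le t\big(3\psi+3+(w'+d')/m^8\big).
\end{equation*}
Let $W$ be the noise of the span of the flanking cells, and let $E$ be the debris counted in $W$.

Before the last deletion, every light body has a regular cell in every step. A block that produces debris has at least $m^6$ cells. It therefore lies in the span of two consecutive light cells that have a wild or heavy cell between them. By \eqref{eq:trivial}, these spans have total length $O(m(w'+F))$. Thus $E=O(m^{-5}(w'+F))$.

By \eqref{eq:block}, each step divides the number of wild cells in the span by $m^2$ and adds at most the weight and debris of that step. Initially there are at most $2m(w'+d'+h+2)$ of them. Discarding the first ten steps, we get
\begin{align*}
 W&\le3(F+E)+O\big(m^{-19}(w'+d'+F+1)\big)\\
  &\le13t(\psi+1)+m^{-4}w'+m^{-7}d'.
\end{align*}
Put $q=\lfloor2W/s\rfloor$. Since $s=52t$ and $\lfloor\frac12+y\rfloor\le2y$ for $y\ge0$,
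\begin{equation}\label{eq:q}
 q\le\psi+2m^{-4}w'+2m^{-7}d'.
\end{equation}
Each cell lies in the spans of at most two gaps. So the values $q$ of Lemma~\ref{lem:gap} for the gaps in this block add up to at most the present $q$.

\emph{Output of a block.} The surviving bodies of the units in these gaps represent proper cells. Each such word has at least $m/2$ cells, so by Lemma~\ref{lem:gap} there are at most $w'/4+c(h+q)$ of them. Call the interval between two consecutive surviving bodies, or between such a body and an end of the string, a \emph{remainder}. Suppose that it contains $k$ pieces of total length $\ell$, has noise $W_1$, and receives debris $E_1$ in the last deletion. We claim that its final length is at most
\begin{equation}\label{eq:rem}
 \ell+\kappa(1+k+W_1)+E_1.
\end{equation}

This follows at once from Lemma~\ref{lem:gap} unless the instruction is a deletion. In that case regard each light body, with the adjacent end cells of the gaps, as a unit too. Call a unit doomed if its spine has $e=0$. By Lemma~\ref{lem:body}, a doomed unit leaves at most $\kappa$ cells, apart from noise and final debris. Suppose that it and the twenty nearest units or pieces on each side, as far as they exist, are all doomed units without noise. Then in the last vote its cells see at most $\kappa$ cells with $e=1$. They all obtain $e=0$, and the unit leaves only final debris. At most $c(1+k+W_1)$ doomed units of the remainder are not of this kind, which proves \eqref{eq:rem}.

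If $k=0$, $W_1<s$ and $E_1\le D/2$, the remainder has at most $D$ cells, and we use it as one of the words $j_i$. Otherwise we cut it into words of length $\lfloor m/100\rfloor$ or less, which represent wild cells. By \eqref{eq:rem}, this creates at most $cq+cE^*/D$ wild cells in all, where $E^*$ is the debris of the last deletion between the flanking bodies.

Just before the last deletion, each doomed light body has at most $\kappa$ cells apart from noise. So has each gap whose three parameters in Lemma~\ref{lem:gap} vanish. The span therefore has at most $\kappa d'+cm(w'+h+q+1)$ cells. As $E^*$ is an integer,
\begin{equation*}
 E^*\le2m^{-6}\big(\kappa d'+cm(w'+h+q)\big).
\end{equation*}
Now use $D\gg\kappa$, $m'\le2m$ and \eqref{eq:q}. The number of wild cells created is at most
\begin{equation*}
 c\psi+\tfrac12\big(w'/m'^{\,2}+d'/m'^{\,6}\big),
\end{equation*}
and the total number of cells created obeys the same bound with $w'/4$ added. The constant $c$ does not depend on $t$, so we may choose $c_*\ge c$. Both numbers are integers, and $\lfloor(x+y)/2\rfloor\le\lfloor x\rfloor+\lfloor y\rfloor$ for $x,y\ge0$. Hence \eqref{eq:block} holds for the simulated block, with parameter $m'$. In particular, an empty block creates nothing. With Lemma~\ref{lem:weights}, we have constructed an $(m',p^2)$-execution.

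\emph{Load.} The load of a step is at most the larger of the lengths before and after it, plus three times the counted noise in that step. A light body has at most $m+\kappa$ cells, or twice that if its cell splits. By Lemma~\ref{lem:gap} and \eqref{eq:q}, with $c_*$ large enough, the gaps and the noise of a block contribute at most $m(w'+f')+O(1+w'+d'+h)$. Summing over the bodies and the blocks gives the load bound in 1).

\emph{Properties 2) and 3).} Zero weights give $F(\gamma)=0$ for all groups. If moreover $X'$ is clean and the instruction is a gate, all cells of $X'$ are light, so all blocks in the period are short. By \eqref{eq:block}, no wild cell exists after the first step. The other claims in 2) hold by construction.

Perfect frames give the clean representation in 3), and a spine consists of proper cells. Suppose that a clean $X$ represents a clean $X'$. The first frame starts within $D$ cells of the left end, and a center near its middle reads $x'_1$ if marks are ignored. The address of this center locates the next frame to within $O(1)$ cells. Continuing in this way determines $X'$.
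\end{proof}

\section{Achievability for General Channels}
\label{sec:general}

It remains to turn a link $Q$ into a cell channel. We use a random code with markers between the codewords. Delimiting inner codewords in this way is a standard device \cite{schulman,pernice}.

\begin{lemma}\label{lem:phys}
Let $0<4\delta<C(Q)$. For all large $N$ there are integers $b$ and $n_*$ with $b=\Theta(N)$ and $b/n_*\to C(Q)-4\delta$, a packet in $\Qin^{n_*}$ for each $b$-bit cell, and a finite-state receiver, with the following property. When a sequence of packets is sent, each is independently \emph{bad} with probability $e^{-\Omega(\sqrt N)}$. The receiver outputs the cells of the other packets in order. In place of a maximal sequence of $j$ bad packets it outputs at most $c_0j$ cells, where the integer $c_0\ge1$ does not depend on $N$.
\end{lemma}
\begin{proof}
Write $C=C(Q)$. Choose $n_0$ and a distribution $P$ on $\Qin^{n_0}$ with $I(P,Q^{(n_0)})\ge n_0(C-\delta)$ and $\log(An_0+1)\le\delta n_0$. Let $\imath$ be the corresponding information density. Say that a word $y$ \emph{matches} $(x_1,\ldots,x_k)\in(\Qin^{n_0})^k$ if $y=y_1\cdots y_k$ for some words $y_j$ of length at most $An_0$ with
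\begin{equation*}
 \sum_j\imath(x_j;y_j)\ge kn_0(C-2\delta).
\end{equation*}
Draw the $x_j$ independently from $P$. By Hoeffding's inequality, their own channel output fails to match with probability $e^{-\Omega(k)}$. By Markov's inequality and a union bound over the parsings, any fixed word matches with probability at most $2^{-kn_0(C-3\delta)}$.

Let $b=\lfloor Nn_0(C-4\delta)\rfloor$. Independently draw a marker with $k=\lceil\sqrt N\rceil$, and $2^{b+1}$ codewords with $k=N$. A packet is a codeword with the marker on both sides, and $n_*$ is its length. Put $w=An_0\lceil\sqrt N\rceil$. Let $y^-$, $y$, $y^+$ be the outputs of the three parts of a packet. It is bad unless all of the following hold.
\begin{itemize}
\item Both $y^-$ and $y^+$ match the marker, and no subword of $y$ does. Subwords consist of consecutive symbols.
\item The word $y$ matches the codeword and has length at least $\theta N$. Here $\theta>0$ is half of the mean output length under $P$.
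\item No other codeword is matched by a word formed from at most $w$ arbitrary symbols followed by a subword of $yy^+$.
\end{itemize}
The last condition involves $2^{O(\sqrt N)}$ words. By the two estimates above, a packet is bad with probability $e^{-\Omega(\sqrt N)}$ on average over the code. Fix a code that does at least as well, and keep the better half of its codewords.

The receiver places a divider at the start, and after each symbol at which a suffix of the received word matches the marker. Such a suffix has length at most $w$. Suppose that a word $z$ between consecutive dividers has length between $\theta N/2$ and $An_*$. The receiver then looks for a codeword matched by at most $w$ arbitrary symbols followed by a prefix of $z$. If there is exactly one, it outputs the corresponding cell. This needs finitely many states.

A packet that is not bad has dividers at the ends of $y^-$ and $y^+$, and none in $y$ beyond its first $w$ symbols. Between these two dividers there is exactly one long word $z$, and it is decoded correctly. Between two such packets that are adjacent there is no long word. A maximal sequence of $j$ bad packets lies in a stretch of at most $jAn_*+w$ symbols bounded by dividers or the ends of the stream. It yields at most $2(jAn_*+w)/(\theta N)\le c_0j$ cells.
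\end{proof}

\begin{theorem}\label{thm:main}
Let $Q$ be a memoryless channel with synchronization errors, with finite alphabets and bounded output length per symbol. For every $R<C(Q)$, there are a constant $B$ and an infinite sequence $\phi_1,\phi_2,\ldots$ of recoding functions of the form \eqref{eq:re}, with buffer size at most $B$ and drawn from a finite set, such that $R$ is achievable with $\phi_1,\ldots,\phi_{L-1}$ for every $L$. In particular,
\begin{equation*}
 \lim_{B\to\infty}\ \inf_{L}\ C_L(B)=C(Q).
\end{equation*}
\end{theorem}
\begin{proof}
We may assume $R>0$. Choose $\delta>0$ with $(1-\delta)(C(Q)-4\delta)>R$. Let $m_k=(k+k_0)^2$, where $k_0$ is so large that Proposition~\ref{prop:sim} applies to $m=m_k$ and $m'=m_{k+1}$, that $m_{k+1}^2+\log m_k\le2m_k^2$, and that
\begin{equation}\label{eq:prod}
 \prod_{k\ge0}\frac{m_k-\kappa_*\log m_k}{m_k+\kappa_*}\ge1-\delta.
\end{equation}

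\emph{The nodes.} Take the code of Lemma~\ref{lem:phys}, with $N$ to be fixed. Each intermediate node decodes cells, applies one instruction to them, and sends the packets of the resulting cells. This needs the state of the receiver and at most three stored cells, so the buffer size depends only on $N$. The source performs the first instruction, and $v_\ell$ performs instruction number $\ell+1$.

Give a cell the weight $2c_0$ if one of the at most two packets that it produces is bad, and $0$ otherwise. By Lemma~\ref{lem:phys}, the decoded strings form an $(m_0,p)$-execution with $p=e^{-\Omega(\sqrt N)}$. Each link is used at most $n_*$ times the load of its step. Fix $N$ so large that $b\ge m_0$, $p\le(b2^{m_0^2})^{-12}$ and $(1-\delta)b/n_*>R$.

Starting from $b_0=b$, apply Proposition~\ref{prop:sim} repeatedly. Level $k$ has cell size $b_k\ge m_k$, period $T_k=b_k2^{m_k^2}$ and noise parameter $p_k=p^{2^k}$. Since $T_{k+1}\le T_k^2$, the condition $p_k\le T_k^{-12}$ holds at every level. Expanding the idle instruction of level $K$ down to level $0$ gives a sequence of $T_0\cdots T_{K-1}$ instructions. Every program begins with the idle instruction, so this sequence is a prefix of the one for $K+1$. The limiting infinite sequence defines $\phi_1,\phi_2,\ldots$, independently of $L$ and $n$.

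\emph{The code.} Put $n_K=n_*\prod_{k<K}(m_k+\kappa_*)$. By \eqref{eq:prod}, $b_K/n_K\ge(1-\delta)b/n_*$. Given $n$, choose $K$ with $n_K^2\le n<n_{K+1}^2$, and let $N_K=\lfloor n/n_K\rfloor$. A message is a clean string of $N_K$ cells of level $K$. It has $N_Kb_K\ge nR$ bits when $n$ is large. The source represents it by perfect frames at every level and sends the resulting packets.

For fixed $L$ and large $n$, we have $L\le T_0\cdots T_{K-1}$. The destination decodes the cells on link $L$. It then performs, without noise, the remaining instructions of the idle step of level $K$, followed by those of a second idle step of that level. Together with the network, this is still an $(m_0,p)$-execution. It therefore determines an execution at every level up to $K$.

With probability at least $1-N_Kp_K$, the first step of level $K$ has no positive weight. This probability tends to one because $\log N_K=O(K\log K)$. The second step has no positive weight either, so the final string of level $K$ is the message. Going down the levels, each final string represents the one above it and contains a proper cell. Empty strings stay empty, so no string at any level was ever empty.

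The first step of level $K$ has load $N_K$. By the load bound of Proposition~\ref{prop:sim}, no link is used more than $N_Kn_K\le n$ times. Finally, apply property 2) of the proposition to the last step of each level, from level $K$ downwards. Each of these steps is a gate with zero weights on a clean string, so the final strings are clean at all levels. By property 3), the destination recovers them one level at a time, ending with the message.
\end{proof}

\section{Concluding Remarks}

On line networks with random, input-independent output lengths, an upper bound of order $1/\ln L$ holds for all codes whose nodes have fixed rates and constant buffers, with no batch structure assumed. For nodes that may vary their rates, no such bound holds, and constant buffers approach the capacity of a single link.

We have not shown that the order in Theorem~\ref{thm:converse} is tight. The buffer size in Theorem~\ref{thm:main} is very large, and we have made no attempt to reduce it. A design of practical size for the deletion channel would be of interest.

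Our nodes use their positions to select their instructions. We do not know whether a single finite-state machine, copied at every node, can do the same under insertions and deletions.

\end{document}
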